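# An oracle inequality for false discovery rate control with independent tests and arbitrarily structured hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian procedures for structured hypotheses are optimal when their prior is right, while frequentist procedures are valid at every configuration. We study when both properties can be had, for independent statistics with known null distributions. We construct a cross-fitted procedure that accepts any working model and controls the false discovery rate (FDR) in finite samples. Under every prior with at most $s$ false nulls, it nearly matches the power of any procedure that knows the prior, keeps its false discovery proportion below a smaller level, and is denied a small random fraction of the data. The error does not depend on the number of hypotheses or on the dependence in the prior. With suitable tuning it vanishes as $s\to\infty$ if a bounded estimator of the number of true nulls has bias $o(s)$ and the working model has Kullback–Leibler error $o(s)$. For $m$ grouped Normal means, no data need be withheld. One procedure is asymptotically as powerful as every label-invariant competitor at a smaller level, even one tailored to the true means. This requires the nonzero means to lie between a constant and $O(\sqrt{\log m})$ in magnitude, and their number to be at least a positive power of $m$ times the number of distinct group sizes.

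## 1 Introduction

False nulls tend to cluster in genes, pathways or brain regions, and there are two ways to exploit this. The first models the clustering by a prior and thresholds the local false discovery rate (Lfdr), as in Sun and Cai (2007, 2009), Cai and Sun (2009) and Liu et al. (2016). It is optimal under the prior but may lose error control when the prior is wrong. The second modifies the procedure of Benjamini and Hochberg (1995), for example by the group weights of the "GBH" procedures of Hu et al. (2010) and Nandi and Sarkar (2018).

Chen and Sarkar (2019) sought the advantages of both. Their "sGBH" discards groups that appear to contain no false nulls and weights the rest, without assuming a mixture model. They left open its non-asymptotic conservativeness after selection, and they supported its power gain numerically. Behind their proposal is a more basic question: *how much of the power offered by a structure is available to a procedure that must remain valid when the structure is absent?*

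The existing answers are partial. Ignatiadis and Huber (2021), Lei and Fithian (2018) and Zhao and Sun (2023) obtain finite-sample validity with flexible working models, but not optimality under general priors. Durand (2019) proves asymptotic optimality among weighted procedures for a fixed number of groups. Spector and Fithian (2022) allow a general prior, but compare only knockoff statistics and impose a local dependence condition. For a fixed configuration, Weinstein (2021) identifies the best permutation-invariant procedure and raises the question of attaining its performance outside compound decision problems. Abraham et al. (2024) find the sharp minimax boundary for sparse hypotheses without groups.

### 1.1 Main contribution

We propose a cross-fitted Lfdr procedure, called "xLfdr". Throughout, the statistics are independent given the configuration and their null distributions are known.

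First, xLfdr controls the FDR at every configuration, whatever its working model (Theorem 1). It also satisfies a non-asymptotic oracle inequality under **every** prior (Theorem 2). No mixing, stationarity or lower bound on the proportion of false nulls is assumed. The competitor keeps its false discovery proportion below a smaller level, and in general it is denied a small fraction of the data. The error terms measure the bias of a null proportion estimator and the Kullback–Leibler error of the working model. Neither the withheld data nor the latter term can be dispensed with in general (Proposition 1).

Second, for Normal means we let the competitor see all the data. This is done for an arbitrary known prior whose effects are either moderate or of a common size (Corollary 1). It is also done for grouped hypotheses with no prior at all (Theorem 3). There, under the conditions on the means stated in the abstract, one procedure asymptotically matches every label-invariant competitor at a smaller level. The groups may be few and large or numerous and small.

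Several ingredients are borrowed. Cross-fitting follows Ignatiadis and Huber (2021), and the null kernels are those of Storey et al. (2004) and Jin (2008). Lemma 1 combines the chain rule for predictive risk (Barron, 1998) with a version of the pinning argument of Montanari (2008). Comparing permutation mixtures with product laws goes back to Hannan and Robbins (1955); see also Greenshtein and Ritov (2009). The new step is that cross-fitting with a randomized training fraction supplies the law of large numbers that is usually assumed, on the scale of the number of false nulls.

### 1.2 Organization of article

Section 2 introduces xLfdr and its oracle inequality, and Section 3 treats Normal means. Section 4 is a discussion. All proofs are in the appendix.

## 2 Structured hypotheses testing and xLfdr

For $1\le i\le m$, the null $H_i$ states that a statistic $X_i$, with values in a standard Borel space, has a known law $\nu_i$. The $\nu_i$ may differ and may be discrete. The alternatives form a family $\mathcal P_i$ of laws absolutely continuous with respect to $\nu_i$.

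A "configuration" is a vector $\mathbf P=(P_1,\dots,P_m)$ with $P_i\in\{\nu_i\}\cup\mathcal P_i$. Given $\mathbf P$, the $X_i\sim P_i$ are independent. Put $\theta_i=\mathbf 1\{P_i\ne\nu_i\}$. For a rejection set $D$, let $T(D)=\sum_{i\in D}\theta_i$, $V(D)=|D|-T(D)$ and $\mathrm{FDP}(D)=V(D)/\max(|D|,1)$. The FDR is the expectation of the FDP. The nominal level is $\alpha\in(0,1/2]$.

**Definition 1.** Functions $h_1,\dots,h_m$ form a "null kernel" with bound $B\ge1$ if $|h_i|\le B$, $\int h_i\,d\nu_i=1$, and $\int h_i\,dP\ge0$ for all $P\in\mathcal P_i$.

Thus $\sum_i h_i(X_i)$ estimates the number of true nulls with nonnegative bias. The kernel $h_i=\mathbf 1_{A_i}/\nu_i(A_i)$ works for any alternatives. For uniform p-values and $A_i=(x_0,1]$ it is Storey's kernel. For $X_i\sim\mathsf{Normal}(\mu_i,1)$ and $H_i:\mu_i=0$, Jin's kernel with frequency $\Omega>0$ is

$$h(x)=\int_{-1}^1(1-|y|)\,e^{\Omega^2y^2/2}\cos(\Omega yx)\,dy. \tag{1}$$

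It has bound $B=e^{\Omega^2/2}$. For $\mu_i\ne0$ its mean is $2(1-\cos\Omega\mu_i)/(\Omega\mu_i)^2$, which lies in $[0,4/(\Omega\mu_i)^2]$.

### 2.1 The procedure and its conservativeness

The inputs are a null kernel, an integer $K\ge4$, a number $\varepsilon\le\alpha/6$ with $1/\varepsilon$ a positive integer, and a "working model" $M$. The latter is any law for $X=(X_1,\dots,X_m)$ with a positive density relative to $\bigotimes_i\nu_i$. Write $[y]=\min\{\max(y,0),1\}$ and set

$$\chi_c(y)=\Big[\frac{c-y}{\varepsilon}\Big],\qquad \mathcal C=\{0,\varepsilon^2,2\varepsilon^2,\dots,1-\varepsilon\},\qquad \lambda=\log\frac K{\varepsilon^3},\qquad \tau_0=1-\frac2K .$$

Independently of the data and of each other, draw $U_i$ and $\xi_i$ uniformly from $[0,1)$ and $\tau$ uniformly from $[\tau_0,1-1/K]$. For each $k=1,\dots,K$, do the following.

1. Form the fold $F_k=\{i:(k-1)/K\le U_i<k/K\}$ and the training set $O_k=\{i:(U_i-k/K)\bmod 1<\tau\}$. They are disjoint.

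2. For $i\in F_k$, let $\hat g_i$ be the $\nu_i$-density of $X_i$ given $X_{O_k}$ under $M$. Define
$$\hat a_i=\int h_i\hat g_i\,d\nu_i,\qquad \hat\ell_i(x)=[\hat a_i/\hat g_i(x)],\qquad \hat t_i(c)=\int\chi_c(\hat\ell_i)\,d\nu_i .$$

3. For $c\in\mathcal C$, let $D_k(c)=\{i\in F_k:\xi_i<\chi_c(\hat\ell_i(X_i))\}$ and $N_k(c)=\sum_{i\in F_k}\hat t_i(c)$. Set
$$\bar V_k(c)=\sum_{i\in F_k}\hat t_i(c)h_i(X_i)+4B\sqrt{\lambda\{\lambda+N_k(c)\}} .$$

4. Let $\hat c_k$ be the largest $c\in\mathcal C$ with $\bar V_k(c)\le(\alpha-\varepsilon)|D_k(c)|$, or $0$ if there is none.

The xLfdr rejects $\hat D=\bigcup_kD_k(\hat c_k)$. Note that $D_k(c)$ increases with $c$ and that $D_k(0)=\varnothing$.

To see the link with sGBH, let $M$ make the p-values independent with density $\pi_j+(1-\pi_j)f$ in group $j$, where $f$ vanishes on $(x_0,1]$. With Storey's kernel, $\hat\ell_i(p)=\pi_j/\{\pi_j+(1-\pi_j)f(p)\}$. Groups with $\pi_j=1$ yield no rejections. Where $f(p)\propto1/p$, the remaining hypotheses are ranked by $p\,\pi_j/(1-\pi_j)$, as in sGBH.

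**Theorem 1.** For every configuration and every working model, $\Pr\{\mathrm{FDP}(\hat D)>\alpha-\varepsilon\}\le\varepsilon$. In particular, the FDR of xLfdr is at most $\alpha$.

### 2.2 The oracle inequality

Let $\mathbf P$ be drawn from a prior $\Pi$ under which $\sum_i\theta_i\le s$ almost surely, where $s\ge1$. Let $P_\Pi$ be the resulting law of $X$. Define the power $\mathrm{pow}(D)=\mathbb E\,T(D)/s$, and

$$\kappa=\frac1s\,\mathbb E\sum_i\theta_ih_i(X_i),\qquad \rho=\kappa+B^2\sqrt{\frac{K\{\lambda+\mathrm{KL}(P_\Pi\|M)\}}{s}} .$$

Here $\kappa s$ is the bias of the estimated number of true nulls.

Write $O(u)=\{i:U_i<u\}$. Let $\mathcal F_0$ be generated by $O(\tau_0)$ and $X_{O(\tau_0)}$. This is the information left after each statistic is withheld with probability $2/K$. We consider two kinds of competitor $D$, both of which may depend on $\Pi$.

- **(a)** $D$ is $\mathcal F_0$-measurable. In this case set $\Delta=0$.
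- **(b)** $D$ is measurable with respect to a $\sigma$-field $\mathcal G\supseteq\sigma(X)$, where $(\mathcal G,\mathbf P)$ is independent of $(U,\xi,\tau)$. In this case set $\Delta=s^{-1}\mathbb E\big\|\mathbb E[\theta\mid\mathcal G]-\mathbb E[\theta\mid\mathcal F_0]\big\|^2$.

**Theorem 2.** There is an absolute constant $C$ such that, for every prior $\Pi$ as above, every $\beta\in[0,\alpha-6\varepsilon]$ and every competitor of kind (a) or (b),

$$\mathrm{pow}(\hat D)\ \ge\ \mathrm{pow}(D)-C\left\{\varepsilon+\frac{\sqrt\rho}{\varepsilon^5}+\frac{e_\beta+K^{-1}+\sqrt\Delta}{\alpha-\beta}\right\}, \tag{2}$$

where $e_\beta=\Pr\{\mathrm{FDP}(D)>\beta\}$. In case (b), $e_\beta$ may be replaced by $0$ if $D$ has posterior FDR at most $\beta$, that is, if $\mathbb E[V(D)\mid\mathcal G]\le\beta|D|$.

We make three remarks. Firstly, $m$ does not appear in (2). Suppose that $\kappa\to0$ and $B^4\{1+\mathrm{KL}(P_\Pi\|M)\}=o(s)$, and let $K\to\infty$ and $\varepsilon\to0$ slowly enough. Then for fixed $\beta<\alpha$ the error vanishes against every competitor of kind (a) with $e_\beta\to0$.

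Secondly, a mixture of $e^{o(s)}$ candidate models with equal weights is within $o(s)$ of each of them. So one working model serves all these structures at once.

Thirdly, the competitor is held to the type of guarantee that Theorem 1 gives. A bound on its expected FDP alone would let it gain power by rejecting everything with probability $\beta$. See Nie and Wu (2023) on such gains. Competitors may use independent randomization, since (2) can be applied conditionally on it.

**Proposition 1.** Let the null laws be uniform on $[0,1]$ and the alternatives uniform on $[0,1/2]$. Storey's kernel with $x_0=1/2$ then has $B=2$ and $\kappa=0$. Let $s\to\infty$.

(i) There are priors with $s$ false nulls under which some procedure has $\mathrm{FDP}=0$ and power tending to $1/e$, while every procedure with FDR at most $\alpha$ under the global null has power at most $\sqrt{2\alpha}$.

(ii) Let $0<c<1$ and $\alpha<c/(1+2c)$. There are a model $M$ and finitely many priors $\Pi_w$, each with $s$ false nulls and $\mathrm{KL}(P_{\Pi_w}\|M)\le cs+1$, with the following property. Each $\Pi_w$ admits a procedure with $\mathrm{FDP}=0$ and power tending to $(1+c)/2$, even if a vanishing random fraction of the data is withheld. Yet any single procedure with $\max_w\Pr_w(\mathrm{FDP}>\alpha)\to0$ has $\limsup\min_w\mathrm{pow}<(1+c)/2$.

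For $\alpha\le0.05$, part (i) shows that $\Delta$ cannot be dropped from (2). Part (ii) shows that the order $o(s)$ for the divergence cannot be relaxed to $cs$.

## 3 Optimality for Normal means

Let $z_i\sim\mathsf{Normal}(\mu_i,1)$ be independent, and test $H_i:\mu_i=0$ against $\mu_i\ne0$. We use the kernel (1), so Theorem 1 holds for every $\boldsymbol\mu\in\mathbb R^m$. Fix $\mu_*>0$ and $\beta\in[0,\alpha)$. In this section competitors see all the data.

### 3.1 An arbitrary known prior

**Corollary 1.** Consider priors on $\boldsymbol\mu$ with at most $s$ nonzero entries, where $s\to\infty$ and $m$ is arbitrary. Assume one of the following:

(i) every nonzero entry satisfies $\mu_*\le|\mu_i|\le\sqrt{(\log s)/3}$;

(ii) all nonzero entries equal a nonrandom number $A\in[\mu_*,s^{1/5}]$.

Run xLfdr with $M=P_\Pi$, $K=\lceil s^{3/4}\rceil$, $\Omega^2=(\log s)/10$ and $1/\varepsilon=\lceil6/\alpha+(\log s)^{1/11}\rceil$. Then $\liminf\{\mathrm{pow}(\hat D)-\mathrm{pow}(D)\}\ge0$ for every procedure $D$ based on $\mathbf z$ that has posterior FDR at most $\beta$ or satisfies $\Pr\{\mathrm{FDP}(D)>\beta\}\to0$.

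This covers the step-up rule of Sun and Cai applied at level $\beta$ to the exact posterior null probabilities. The law of the support is unrestricted. It may, for example, be a Markov random field at a phase transition.

### 3.2 Grouped hypotheses without a prior

Let $G_1,\dots,G_l$ partition $\{1,\dots,m\}$, and let $d$ be the number of distinct group sizes. A "relabeling" is a permutation $\sigma$ that maps each group onto a group. A procedure is invariant under $\sigma$ if $D(\sigma\mathbf z)=\sigma D(\mathbf z)$, in distribution if $D$ is randomized.

For $m\ge20$, put $\Lambda=\log m$ and

$$\delta=\Lambda^{-1/3},\quad J=2\lceil\Lambda^{0.9}\rceil,\quad K=\lceil\Lambda^{1.2}\rceil,\quad \Omega^2=\frac{\log\Lambda}{30},\quad \frac1\varepsilon=\Big\lceil\frac6\alpha+(\log\Lambda)^{1/11}\Big\rceil .$$

Under the working model, all means lie in the grid $\{0,\pm\delta,\dots,\pm J\delta/2\}$. The "type" of a group records how many of its means take each of the $J$ nonzero values. Let $\mathcal T_n$ be the set of types possible for size $n$. The model $M$ is the law of $\mathbf z$ obtained as follows.

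1. Independently for each size $n$, draw a probability vector on $\mathcal T_n$ from the Dirichlet law with all parameters $1/|\mathcal T_n|$.
2. Each group of size $n$ independently draws its type from this vector and arranges its means uniformly at random.
3. Add independent standard Normal noise.

We call the resulting procedure the "grouped xLfdr". It depends only on $\alpha$ and the partition. Call a group "heavy" if it contains more than $\Lambda^{1.15}$ false nulls.

**Theorem 3.** The grouped xLfdr has FDR at most $\alpha$ for every $m\ge20$, every partition and every $\boldsymbol\mu$.

Further, fix $A,b>0$ and let $m\to\infty$ along any sequence of partitions and nonrandom vectors $\boldsymbol\mu$ with $s\ge d\,m^b$ nonzero entries, each satisfying $\mu_*\le|\mu_i|\le A\sqrt{\log m}$. Let $D$ be any procedure, possibly designed with knowledge of $\boldsymbol\mu$, such that

- $D$ is invariant under all relabelings that map each heavy group onto itself, and
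- $\Pr_{\boldsymbol\mu}\{\mathrm{FDP}(D)>\beta\}\to0$.

Then $\liminf\{\mathrm{pow}(\hat D)-\mathrm{pow}(D)\}\ge0$, where both powers are computed at $\boldsymbol\mu$.

The competitor may know the means in every group up to their order, and also which heavy group is which. It needs error control only at this one configuration. For equal group sizes the sparsity condition is $s\ge m^b$. Since $d\le\sqrt{2m}$, the condition holds for every partition when $s\ge\sqrt2\,m^{1/2+b}$.

The adaptive GBH, the adaptive sGBH and Lfdr rules for groupwise mixture models are invariant, so they are covered whenever they meet the FDP condition.

The oracle sGBH at a level $\beta'<\beta$ is also matched if every group containing a false null is heavy. With $r$ rejections, its thresholds are such that the expected number of true nulls below them is at most $\beta'r$. A Chernoff bound and a union bound over $r\ge\sqrt s$ give $\Pr(\mathrm{FDP}>\beta,\ |D|\ge\sqrt s)\to0$. Discarding rejection sets smaller than $\sqrt s$ costs at most $s^{-1/2}$ in power and yields a competitor as in Theorem 3.

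## 4 Discussion

For independent statistics with known nulls, and under the conditions above, validity at every configuration costs nothing to first order beyond an arbitrarily small reduction of the level. For grouped Normal means, Theorem 3 shows in addition that no invariant way of selecting or weighting groups can do better to first order under the same FDP requirement.

Three issues remain. Firstly, we have not optimized (2), and the errors in Section 3 decay very slowly. We make no claim about power at moderate sample sizes and report no simulations. Secondly, the predictive densities of a general $M$ can be hard to compute. Any approximation that uses only the training set preserves Theorem 1, but the power results concern the exact densities. Thirdly, our priors make the *hypotheses* arbitrarily dependent, while the noise is independent. The question of Chen and Sarkar (2019) on adaptive weights under dependent noise is not addressed here.

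## References

Abraham, K., Castillo, I. and Roquain, E. (2024). Sharp multiple testing boundary for sparse sequences. *Ann. Statist.* 52.

Barron, A. R. (1998). Information-theoretic characterization of Bayes performance and the choice of priors in parametric and nonparametric problems. *Bayesian Statistics 6*.

Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate. *J. R. Stat. Soc. B* 57.

Cai, T. T. and Sun, W. (2009). Simultaneous testing of grouped hypotheses. *J. Amer. Statist. Assoc.* 104.

Chen, X. and Sarkar, S. K. (2019). A grouped, selectively weighted false discovery rate procedure. arXiv:1908.05319.

Durand, G. (2019). Adaptive p-value weighting with power optimality. *Electron. J. Stat.* 13.

Greenshtein, E. and Ritov, Y. (2009). Asymptotic efficiency of simple decisions for the compound decision problem. *IMS Lecture Notes Monogr. Ser.* 57.

Guo, D., Shamai, S. and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* 51.

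Hannan, J. F. and Robbins, H. (1955). Asymptotic solutions of the compound decision problem for two completely specified distributions. *Ann. Math. Statist.* 26.

Hu, J. X., Zhao, H. and Zhou, H. H. (2010). False discovery rate control with groups. *J. Amer. Statist. Assoc.* 105.

Ignatiadis, N. and Huber, W. (2021). Covariate powered cross-weighted multiple testing. *J. R. Stat. Soc. B* 83.

Jin, J. (2008). Proportion of non-zero normal means. *J. R. Stat. Soc. B* 70.

Lei, L. and Fithian, W. (2018). AdaPT: an interactive procedure for multiple testing with side information. *J. R. Stat. Soc. B* 80.

Liu, Y., Sarkar, S. K. and Zhao, Z. (2016). A new approach to multiple testing of grouped hypotheses. *J. Statist. Plann. Inference* 179.

Montanari, A. (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* 19.

Nandi, S. and Sarkar, S. K. (2018). Adapting BH to one- and two-way classified structures of hypotheses. arXiv:1812.06551.

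Nie, Y. and Wu, Y. (2023). Large-scale multiple testing: fundamental limits of false discovery rate control and compound oracle. arXiv:2302.06809.

Spector, A. and Fithian, W. (2022). Asymptotically optimal knockoff statistics via the masked likelihood ratio. arXiv:2212.08766.

Storey, J. D., Taylor, J. E. and Siegmund, D. (2004). Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates. *J. R. Stat. Soc. B* 66.

Sun, W. and Cai, T. T. (2007). Oracle and adaptive compound decision rules for false discovery rate control. *J. Amer. Statist. Assoc.* 102.

Sun, W. and Cai, T. T. (2009). Large-scale multiple testing under dependence. *J. R. Stat. Soc. B* 71.

Weinstein, A. (2021). On the minimum attainable risk in permutation invariant problems. arXiv:2110.06250.

Zhao, Z. and Sun, W. (2023). False discovery rate control for structured multiple testing: asymmetric rules and conformal q-values. arXiv:2311.15322.

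## Appendix A. Proofs

The letter $C$ denotes absolute constants. Conditioning on the statistics in a random index set always includes conditioning on $(U,\tau)$. We write $P_ih_i=\int h_i\,dP_i$.

### A.1 Proof of Theorem 1

Fix $k$ and $c$, condition on $X_{O_k}$, and write $N=N_k(c)$. The variables

$$Y_i=(1-\theta_i)\mathbf 1\{i\in D_k(c)\}-\hat t_i(c)h_i(X_i),\qquad i\in F_k,$$

are independent, with $|Y_i|\le2B$, $\mathbb EY_i\le0$ and $\mathbb EY_i^2\le4B^2\hat t_i(c)$. Since $e^y\le1+y+y^2$ for $y\le1$, we have $\mathbb E\exp(x\sum Y_i)\le\exp(4x^2B^2N)$ for $0<x\le1/(2B)$. Hence $\sum Y_i\le4xB^2N+\lambda/x$ with probability at least $1-e^{-\lambda}$.

Taking $x=(2B)^{-1}\sqrt{\lambda/(\lambda+N)}$ gives $V(D_k(c))\le\bar V_k(c)$ with this probability. As $|\mathcal C|\le\varepsilon^{-2}$, the event

$$\mathcal E_k=\{V(D_k(c))\le\bar V_k(c)\text{ for all }c\in\mathcal C\}$$

has probability at least $1-\varepsilon/K$. On $\bigcap_k\mathcal E_k$, summing over the folds gives $V(\hat D)\le(\alpha-\varepsilon)|\hat D|$. ∎

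### A.2 Proof of Theorem 2

For $u\in[0,1]$ and **every** $i$, let $g_i$ and $\hat g_i$ be the $\nu_i$-densities of $X_i$ given $X_{O(u)\setminus\{i\}}$ under $P_\Pi$ and $M$. Define $\hat a_i,\hat\ell_i,\hat t_i$ from $\hat g_i$ as in the procedure. Set

$$a_i=\Pr(\theta_i=0\mid X_{O(u)\setminus\{i\}}),\qquad \tilde a_i=\int h_ig_i\,d\nu_i,\qquad \ell_i=a_i/g_i,\qquad q_i=1-\ell_i(X_i),$$

with $0/0=1$. Then $g_i\ge a_i$ and $q_i=\mathbb E[\theta_i\mid X_{O(u)\cup\{i\}}]$. Also $\tilde a_i\ge a_i$, and $\sum_i\mathbb E(\tilde a_i-a_i)=\kappa s$.

None of these quantities depends on $U_i$. For $j\ne i$, let $\partial_j$ denote the value of such a quantity with $j$ added to $O(u)$ minus its value with $j$ removed. Put $\mathcal K(u)=\sum_i\mathbb E\,\mathrm{KL}(g_i\|\hat g_i)$.

**Lemma 1.** We have $\int_0^1\mathcal K(u)\,du=\mathrm{KL}(P_\Pi\|M)$, and

$$\int_0^1\sum_{i\ne j}\mathbb E(\partial_jq_i)^2\,du\le s,\qquad \int_0^1\sum_{i\ne j}\mathbb E(\partial_j\tilde a_i)^2\,du\le B^2s .$$

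*Proof.* Apply the chain rule for relative entropy in the order of increasing $U_i$, and integrate the $i$th term over $U_i=u$. This proves the identity.

Next, $\mathbb Eq_i^2$ is a polynomial in $u$. Its derivative is the sum over $j\ne i$ of the expected change in $q_i^2$ caused by revealing $X_j$. By orthogonality of martingale increments, this sum equals $\sum_{j\ne i}\mathbb E(\partial_jq_i)^2$. Its integral is therefore at most $\mathbb E\theta_i^2=\mathbb E\theta_i$. Now sum over $i$.

The same argument applies to $1-\tilde a_i=\mathbb E[1-P_ih_i\mid X_{O(u)\setminus\{i\}}]$, because $|1-P_ih_i|\le B\theta_i$. ∎

**Lemma 2.** For every $u$,

$$\sum_i\mathbb E\{\hat\ell_i(X_i)-\ell_i(X_i)\}^2\le C\{\kappa s+B^2\mathcal K(u)+B\sqrt{s\mathcal K(u)}\}.$$

*Proof.* We pass from $a_i/g_i$ to $[\tilde a_i/g_i]$, then to $[\hat a_i/g_i]$, and then to $[\hat a_i/\hat g_i]$. We bound each squared change in $L^2(g_i\,d\nu_i)$.

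The first is at most $\tilde a_i-a_i$, and these terms contribute $\kappa s$.

For the second, let $b_i=|\hat a_i-\tilde a_i|$. Pinsker's inequality gives $b_i^2\le2B^2\,\mathrm{KL}(g_i\|\hat g_i)$. Since $g_i\ge a_i$,

$$\int\min(1,b_i/g_i)^2g_i\,d\nu_i\le2b_i^2+b_i\mathbf 1\{a_i<1/2\}.$$

As $\sum_i\Pr(a_i<1/2)\le2s$, the Cauchy–Schwarz inequality bounds the total by $4B^2\mathcal K(u)+2B\sqrt{s\mathcal K(u)}$.

The third change is pointwise at most $|g_i-\hat g_i|/\max(g_i,\hat g_i)$. Its squared norm is thus at most $4\int(\sqrt{g_i}-\sqrt{\hat g_i})^2d\nu_i\le4\,\mathrm{KL}(g_i\|\hat g_i)$. ∎

From now on $u=\tau$. We may assume $\rho\le1$, since otherwise (2) is trivial. Then $B^2\sqrt{K\lambda/s}\le\rho$ and $K\le s$.

All folds have the same law, so we study the last. Write $F=F_K$, $O=O_K=O(\tau)$ and $\mathcal F=\sigma(U,\tau,X_O)$. If $\varphi_i$ does not depend on $U_i$, then

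$$K\,\mathbb E\sum_{i\in F}\varphi_i=\mathbb E\sum_i\varphi_i. \tag{3}$$

Since $\tau$ has density $K$ on its range, Lemmas 1 and 2 give

$$\sum_{i\ne j}\mathbb E(\partial_jq_i)^2\le Ks,\qquad \sum_{i\ne j}\mathbb E(\partial_j\tilde a_i)^2\le KB^2s,\qquad \sum_i\mathbb E\zeta_i^2\le C\rho s, \tag{4}$$

where $\zeta_i=|\hat\ell_i(X_i)-\ell_i(X_i)|$.

For $c\in\mathcal C$, abbreviate $\chi_i=\chi_c(\ell_i(X_i))$, $\hat\chi_i=\chi_c(\hat\ell_i(X_i))$, $\hat t_i=\hat t_i(c)$ and $t_i=\int\chi_c(\ell_i)\,d\nu_i$. Define the $\mathcal F$-measurable variables

$$r(c)=\frac1\tau\sum_{i\in O}\chi_i,\qquad v(c)=\frac1\tau\sum_{i\in O}\chi_i(1-q_i).$$

Write $Y\approx Y'$ when $\mathbb E|Y-Y'|\le C\varepsilon^{-2}\sqrt\rho\,s$.

**Lemma 3.** For each $c\in\mathcal C$, we have $K|D_K(c)|\approx r(c)$ and $K\bar V_K(c)\approx v(c)$.

*Proof.* We have $\chi_i\le q_i/\varepsilon$. Also $\hat\chi_i=\chi_i=0$ unless $q_i+\zeta_i>\varepsilon$, so $|\hat\chi_i-\chi_i|\le\varepsilon^{-2}\zeta_i(q_i+\zeta_i)$. By (4) and $\sum\mathbb Eq_i^2\le s$,

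$$\sum_i\mathbb E|\hat\chi_i-\chi_i|\le C\varepsilon^{-2}\sqrt\rho\,s. \tag{5}$$

In particular $\sum\mathbb E\hat\chi_i\le C\varepsilon^{-2}s$. Since $\mathbb E(1-\theta_i)\hat t_i=\mathbb E(1-\theta_i)\hat\chi_i$, and likewise for $t_i$, we also get

$$\sum_i\mathbb E(\hat t_i+t_i)\le C\varepsilon^{-2}s. \tag{6}$$

**Step 1: the fold resembles the training set.** Let $\varphi_i$ be $\chi_i$ or $\chi_i(1-q_i)$. It is a $(2/\varepsilon)$-Lipschitz function of $q_i$, and $\varphi_i^2\le q_i/\varepsilon$. Put $w_i=K\mathbf 1\{i\in F\}-\tau^{-1}\mathbf 1\{i\in O\}$. Given $\tau$,

$$\mathbb Ew_i=0,\qquad \mathbb Ew_i^2\le K+2,\qquad \mathbb E\,w_i\mathbf 1\{i\in O\}=-1 .$$

For $i\ne j$, condition on everything except $U_i$ and $U_j$. Then $w_j\varphi_i$ is a function of $U_j$ with mean $-\partial_j\varphi_i$, and $w_i\varphi_j$ is a function of $U_i$ with mean $-\partial_i\varphi_j$. By (4),

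$$\mathbb E\Big(\sum_iw_i\varphi_i\Big)^2\le\frac{(K+2)s}\varepsilon+\sum_{i\ne j}\mathbb E\,\partial_j\varphi_i\,\partial_i\varphi_j\le\frac{CKs}{\varepsilon^2}.$$

Hence $K\sum_F\chi_i\approx r(c)$ and $K\sum_F\chi_i(1-q_i)\approx v(c)$. For $i\in F$ we have $\mathbb E[\chi_i(1-q_i)\mid\mathcal F]=a_it_i$. Conditioning the second relation on $\mathcal F$ therefore gives

$$K\sum_{i\in F}a_it_i\approx v(c). \tag{7}$$

**Step 2: the number of rejections.** The randomization by $\xi$ gives $\mathbb E(K|D_K(c)|-K\sum_F\hat\chi_i)^2\le K\sum_i\mathbb E\hat\chi_i$. With (3), (5) and Step 1,

$$K|D_K(c)|\approx K\sum_F\hat\chi_i\approx K\sum_F\chi_i\approx r(c).$$

**Step 3: removing the working model.** By (3) and (6), $K$ times the square-root term in $\bar V_K(c)$ has mean at most $CB(K\lambda+\varepsilon^{-1}\sqrt{K\lambda s})$. So it is $\approx0$.

Given $\mathbf P$ and $\mathcal F$, the $X_i$ with $i\in F$ are independent. The difference

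$$K\sum_F\hat t_ih_i(X_i)-K\sum_F(1-\theta_i)\hat t_i$$

has conditional mean $K\sum_F\theta_i\hat t_iP_ih_i$, which is nonnegative with expectation at most $\kappa s$. Its expected conditional variance is at most $CKB^2\varepsilon^{-2}s$. So this difference is $\approx0$, and the same holds with $t_i$ in place of $\hat t_i$.

Moreover $\mathbb E(1-\theta_i)|\hat t_i-t_i|\le\mathbb E|\hat\chi_i-\chi_i|$. By (3) and (5), we conclude that $K\bar V_K(c)\approx K\sum_Ft_ih_i(X_i)$.

**Step 4: concentration under the prior.** Let $Y=K\sum_Ft_i\{h_i(X_i)-\tilde a_i\}$. For $i\in F$,

$$t_i\le a_it_i+(1-a_i)\le2(1-a_i)/\varepsilon,$$

because $a_it_i\le\mathbb E[q_i\mid\mathcal F]/\varepsilon=(1-a_i)/\varepsilon$. So the diagonal terms of $\mathbb EY^2$ total at most $2KB^2s/\varepsilon$.

For distinct $i,j\in F$,

$$\mathrm{Cov}\{h_i(X_i),h_j(X_j)\mid\mathcal F\}=\mathbb E[h_j(X_j)\,\partial_j\tilde a_i\mid\mathcal F].$$

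By Cauchy–Schwarz, the off-diagonal terms total at most

$$B\Big\{K^2\,\mathbb E\Big(\sum_Ft_i^2\Big)^2\Big\}^{1/2}\Big\{K^2\,\mathbb E\sum_{i\ne j\in F}(\partial_j\tilde a_i)^2\Big\}^{1/2}.$$

Since $\partial_j\tilde a_i$ depends on neither $U_i$ nor $U_j$, the last factor is at most $B\sqrt{Ks}$ by (4). Next, $\sum_F(1-a_i)=\mathbb E[\sum_F\theta_i\mid\mathcal F]$ has second moment at most $(s/K)^2+s/K\le2(s/K)^2$. So the middle factor is at most $Cs/\varepsilon$.

Thus $\mathbb EY^2\le C\rho s^2/\varepsilon$, and $Y\approx0$. Finally, $K\sum_Ft_i(\tilde a_i-a_i)$ is nonnegative with mean at most $\kappa s$. Together with Step 3 and (7), this gives $K\bar V_K(c)\approx v(c)$. ∎

**Lemma 4.** Let finitely many numbers $y_i\in[0,1]$ satisfy $\sum(1-y_i)\le s$, and let $A$ be a set of their indices. Some $c\in\mathcal C$ satisfies $\sum\chi_c(y_i)y_i\le(\alpha-2\varepsilon)\sum\chi_c(y_i)$ and

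$$\sum\chi_c(y_i)(1-y_i)\ge\sum_A(1-y_i)-\frac2{\alpha-\beta}\Big(\sum_A(y_i-\beta)\Big)_+-7\varepsilon s .$$

*Proof.* If the right side is not positive, take $c=0$. Otherwise $\sum_A(y_i-\beta)\le(\alpha-\beta)|A|/2$. The mean of $y_i$ over $A$ is then at most $\alpha-3\varepsilon$, and so $|A|\le2s$.

Delete from $A$ the indices with $y_i>1-2\varepsilon$, obtaining $A'$. This does not raise the mean, and it lowers $\sum_A(1-y_i)$ by at most $4\varepsilon s$.

Since $\chi_{1-\varepsilon}(y_i)=1$ on $A'$, continuity gives $c_0\in[0,1-\varepsilon]$ with $\sum\chi_{c_0}(y_i)=|A'|$. Considering separately $y_i\ge c_0$, $y_i\le c_0-\varepsilon$ and the remaining case, we get

$$\sum\chi_{c_0}(y_i)y_i-\sum_{A'}y_i=\sum\{\chi_{c_0}(y_i)-\mathbf 1_{A'}(i)\}(y_i-c_0)\le\varepsilon|A'| .$$

So $c_0$ satisfies the first requirement, at a further loss of at most $2\varepsilon s$ in the second.

Round $c_0$ down to $c\in\mathcal C$. Where $\chi_{c_0}>0$, the ratio $\chi_c/\chi_{c_0}$ is nonincreasing, so the first requirement is preserved. As $0\le\chi_{c_0}-\chi_c\le\varepsilon$, the final loss is at most $\varepsilon s$. ∎

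**Completion of the proof.** Replace $D$ by $\varnothing$ whenever $|D|>2s$. On that event $\mathrm{FDP}(D)>\beta$, so at most $e_\beta$ is lost in power. Under the posterior FDR condition the event has probability zero.

Let $q'=\mathbb E[\theta\mid\mathcal F]$, so that $q'_i=q_i$ for $i\in O$. Let $\bar q=q'$ in case (a), and $\bar q=\mathbb E[\theta\mid\mathcal G]$ in case (b). Then $\mathbb E\sum_D\bar q_i=\mathbb ET(D)$. By Jensen's inequality,

$$\mathbb E\Big(\sum_D(1-\bar q_i-\beta)\Big)_+\le2se_\beta,$$

and the left side vanishes under the posterior FDR condition.

Since $q'=\mathbb E[\bar q\mid\mathcal F]$ and $\mathcal F\supseteq\mathcal F_0$, we have $\mathbb E\|\bar q-q'\|^2\le s\Delta$. Therefore

$$\mathbb E\sum_D|\bar q_i-q'_i|\le s\sqrt{2\Delta},\qquad \mathbb E\sum_{i\notin O}q'_i\le2s/K .$$

Apply Lemma 4 to $y_i=1-q_i$, $i\in O$, with $A=D\cap O$. It gives a random $c^*\in\mathcal C$ with $v(c^*)\le(\alpha-2\varepsilon)r(c^*)$, for which $Q=\sum_O\chi_{c^*}(1-q_i)\,q_i$ satisfies

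$$\frac{\mathbb EQ}s\ge\mathrm{pow}(D)-C\Big\{\varepsilon+\frac{e_\beta+K^{-1}+\sqrt\Delta}{\alpha-\beta}\Big\}. \tag{8}$$

Note that $Q\le s$ and $Q\le r(c^*)-v(c^*)$. Put

$$Z=\sum_{c\in\mathcal C}\Big\{\big|K|D_K(c)|-r(c)\big|+\big|K\bar V_K(c)-v(c)\big|\Big\}.$$

By Lemma 3, $\mathbb EZ\le C\varepsilon^{-4}\sqrt\rho\,s$.

If $r(c^*)\ge Z/\varepsilon$, then $\bar V_K(c^*)\le(\alpha-\varepsilon)|D_K(c^*)|$, so $\hat c_K\ge c^*$. On $\mathcal E_K$ this implies

$$K\,T(D_K(\hat c_K))\ge K|D_K(c^*)|-K\bar V_K(c^*)\ge Q-Z .$$

If $r(c^*)<Z/\varepsilon$, then $Q-Z/\varepsilon<0$. In both cases, $K\,T(D_K(\hat c_K))\ge Q-Z/\varepsilon$ on $\mathcal E_K$. Hence

$$\mathbb ET(\hat D)=K\,\mathbb ET(D_K(\hat c_K))\ge\mathbb EQ-\varepsilon s-\mathbb EZ/\varepsilon .$$

With (8), this proves (2). ∎

### A.3 Proof of Proposition 1

(i) Take $2^s$ groups of size $s$, and let one uniformly chosen group consist of false nulls. Let $N$ count the groups whose statistics are all at most $1/2$. Rejecting the unique such group when $N=1$ gives $\mathrm{FDP}=0$ and power $(1-2^{-s})^{2^s-1}\to1/e$.

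The likelihood ratio of $P_\Pi$ to the global null is $N$, whose null second moment is at most $2$. A procedure with FDR at most $\alpha$ under the global null makes a rejection there with probability at most $\alpha$. By Cauchy–Schwarz, it does so under $P_\Pi$ with probability at most $\sqrt{2\alpha}$.

(ii) Take $s$ pairs, each containing one false null. Under $\Pi_w$, the vector $w$ specifies its position in the first $\lfloor cs\rfloor$ pairs, and the other positions are independent and uniform. Let $\bar P$ be the average of the $P_{\Pi_w}$, and let $M$ be the equal mixture of $\bar P$ and the global null. Then $P_{\Pi_w}\le2^{cs+1}M$, which gives the bound on the divergence.

Given $w$, reject the specified hypotheses and the partner of each observed statistic that exceeds $1/2$. This gives $\mathrm{FDP}=0$ and power tending to $(1+c)/2$.

Under the average prior, there are $s/2+O_P(\sqrt s)$ pairs with both statistics at most $1/2$. Given $X$, the positions in these pairs are independent and uniform. So every procedure has $T\le s/2+V+O_P(\sqrt s)$. If also $V\le\alpha T/(1-\alpha)$ with probability tending to one, its average power is at most $(1-\alpha)/\{2(1-2\alpha)\}+o(1)$. This limit is below $(1+c)/2$. ∎

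### A.4 Proof of Corollary 1

Here $B^2=s^{1/10}$ and $\kappa\le4/(\Omega\mu_*)^2$. So $\rho=O(1/\log s)$ and $\varepsilon^{-5}\sqrt\rho\to0$. By Theorem 2, it remains to show $\Delta\to0$ for $\mathcal G=\sigma(\mathbf z)$.

Put $\eta=2/K$. The quantity $s\Delta$ is the increase in the minimum mean squared error (mmse) for $\theta$ caused by withholding data. Any posterior mean of $\theta$ has squared error at most $2s$.

(i) Form $\tilde{\mathbf z}$ by replacing the withheld statistics with fresh standard Normals. Given $\boldsymbol\mu$, the law of $\tilde z_i$ has $\chi^2$-divergence $\eta^2(e^{\mu_i^2}-1)$ from that of $z_i$. Thus the laws of $(\theta,\tilde{\mathbf z})$ and $(\theta,\mathbf z)$ are within $O(s^{-1/12})$ in total variation. Applying the full-data posterior mean to $\tilde{\mathbf z}$ shows that $\Delta=O(s^{-1/12})$.

(ii) Replace $A$ by $\sqrt\gamma A$, where $0\le\gamma\le1$. Let $I(\gamma)$ and $e(\gamma)$ be the mutual information with $\theta$ and the mmse, based on all the data. Let $I_0(\gamma)$ and $e_0(\gamma)$ be the same quantities based on the retained data.

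The identity of Guo et al. (2005) states that the derivative of $I(Y;\sqrt\gamma Y+\text{standard Normal noise})$ in $\gamma$ is half the mmse for $Y$. Hence $I'=A^2e/2$ and $I_0'\ge A^2(e_0-\eta s)/2$. Also $0\le I-I_0\le\eta sA^2/2$.

Integrate $I_0'-I'$ over $[1-x,1]$, and use that $e$ and $e_0$ are nonincreasing. This gives

$$e_0(1)\le e(1-x)+\eta s+\eta s/x .$$

The joint laws of $\theta$ and the data at $\gamma=1-x$ and at $\gamma=1$ are within $xA\sqrt s/2$ in total variation. So $e(1-x)\le e(1)+xAs^{3/2}$. With $x=s^{-29/40}$, we obtain $\Delta\le\eta+\eta/x+xA\sqrt s=O(s^{-1/40})$. ∎

### A.5 Proof of Theorem 3

The first claim follows from Theorem 1. The second needs two lemmas.

**Lemma 5.** Let $Y_1,\dots,Y_n$ be independent with values in a finite set $\{0\}\cup\mathcal T$. Suppose that at most $x\ge1$ of them are nonzero, almost surely. Let $\bar\pi$ be the average of their laws. Then the law of a uniformly random permutation of $(Y_1,\dots,Y_n)$ is at most $(e\sqrt x)^{|\mathcal T|}\bar\pi^{\otimes n}$.

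*Proof.* Both laws are uniform given the vector of counts, so it suffices to compare the probabilities of a possible count vector $(n_v)$. Put $y_v=n_v/\{n\bar\pi(v)\}$ on the support of $\bar\pi$. By the arithmetic–geometric mean inequality,

$$\Pr\{\text{counts}=(n_v)\}\prod_vy_v^{n_v}\le\prod_i\mathbb E\,y_{Y_i}\le1 .$$

The corresponding multinomial probability is $\prod_vy_v^{-n_v}\cdot\prod_v\psi(n_v)/\psi(n)$, where $\psi(j)=j^je^{-j}/j!$. The function $\psi$ is decreasing, $\psi(0)=1$, and $\psi(j)\ge1/(e\sqrt j)$ for $j\ge1$. Thus $\psi(n_0)\ge\psi(n)$, and each other factor is at least $1/(e\sqrt x)$. ∎

**Lemma 6.** Let $P$ be the law of $(\theta,\mathbf z)$ under a prior with at most $s$ nonzero means. Let $Q$ be its law under a prior for which the coordinates split into independent blocks, each with at most $k$ nonzero means. Put $f_u=\mathbb E_Q[\theta\mid\mathbf z_{O(u)}]$. Then, under $P$,

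$$\mathbb E\big\|\mathbb E[\theta\mid\mathbf z_{O(u)}]-f_u\big\|^2\le2k\,\mathrm{KL}(P\|Q),$$

$$\mathbb E\big\|\mathbb E[\theta\mid\mathbf z]-\mathbb E[\theta\mid\mathbf z_{O(u)}]\big\|^2\le2k\{\mathrm{KL}(P\|Q)+(1-u)s\}.$$

*Proof.* We may assume that the divergence is finite, so that under $P$ too each block has at most $k$ false nulls. The expected divergence between the two posteriors of $\theta$ is at most $\mathrm{KL}(P\|Q)$. The $Q$-posterior is a product over blocks, so the sum of the blockwise divergences obeys the same bound. On a block, the two posterior means differ in norm by at most $2\sqrt k$ times the total variation distance. Pinsker's inequality gives the first claim.

Form $\tilde{\mathbf z}$ by replacing the statistics outside $O(u)$ with fresh standard Normals. The rule $f_1$ acts blockwise, with squared error at most $2k$ per block. Given the means and $U$, a block of $\tilde{\mathbf z}$ has the same law as that of $\mathbf z$ unless one of its false nulls was replaced. Hence

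$$\mathbb E\|\theta-f_1(\tilde{\mathbf z})\|^2\le\mathbb E\|\theta-f_1(\mathbf z)\|^2+2k(1-u)s .$$

The left side is at least the mmse given $\mathbf z_{O(u)}$. The first claim with $u=1$ now gives the second. ∎

**Step 1: reduction to a prior.** Let $s_j$ be the number of false nulls in $G_j$, and let $N_k=\#\{j:s_j>k\}$. Since $\sum_{k\ge0}N_k=s$, some integer $k\in[\Lambda^{1.1},\Lambda^{1.15}]$ satisfies

$$kN_k=O(s/\log\Lambda)=o(s). \tag{9}$$

Fix this $k$, and call $G_j$ "large" if $s_j>k$. Every heavy group is large.

Let $\sigma$ be a uniformly random relabeling, $\Pi$ the law of $\sigma\boldsymbol\mu$, and $W=(\sigma G_j)_{G_j\text{ large}}$. The grouped xLfdr is invariant, so its power under $\Pi$ equals its power at $\boldsymbol\mu$.

By the invariance assumed of $D$, the rule $\sigma D(\sigma^{-1}\mathbf z)$ depends on $\sigma$ only through $W$. It is therefore a competitor of kind (b), with $\mathcal G$ generated by $(\mathbf z,W)$. Its power and FDP law under $\Pi$ are those of $D$ at $\boldsymbol\mu$. By Theorem 2, it suffices to prove $\rho=O(1/\log\Lambda)$ and $\Delta\to0$.

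**Step 2: the bound on $\rho$.** For large $m$, each nonzero $\mu_i$ lies between two adjacent nonzero grid points. Round it to one of them at random, independently for each $i$ and without changing its expectation. This leaves $\theta$ unchanged.

Let $Y$ be a rounding error and $Y'$ an independent copy. The density of the rounded statistic relative to $\mathsf{Normal}(\mu_i,1)$ is $f(x)=\mathbb E\,e^{Y(x-\mu_i)-Y^2/2}$. By Jensen's inequality, $f\ge e^{-\delta^2/2}$. The divergence of the original law from the rounded one is thus at most

$$\mathbb E\frac{\{f(z_i)-1\}^2}{f(z_i)}\le e^{\delta^2/2}(\mathbb Ee^{YY'}-1)\le2\delta^4 .$$

By convexity, rounding costs at most $2s\delta^4=2s\Lambda^{-4/3}$ in divergence for the law of $(\theta,\mathbf z)$, with or without conditioning on $W$.

Up to relabeling, a rounded vector is determined by the numbers $n_{a,v}$ of groups of size $a$ and type $v$. Given these counts, the prior behind $M$ is uniform over relabelings. By the Dirichlet–multinomial formula, it gives the counts probability at least

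$$\prod_{(a,v):\,n_{a,v}>0}\frac1{|\mathcal T_a|\,n_{a,v}}\ge(m+1)^{-(J+1)H},$$

where $H$ is the number of pairs $(a,v)$ that occur. Separating the types with at most $\Lambda^4$ false nulls from the rest gives

$$H\le d(\Lambda^4+1)^J+s\Lambda^{-4}=d\,m^{o(1)}+s\Lambda^{-4}.$$

Since $d\le sm^{-b}$, the rounded law of $\mathbf z$ is at most $e^{O(s/\Lambda^2)}M$. Therefore $\mathrm{KL}(P_\Pi\|M)=O(s\Lambda^{-4/3})$. As $B^2=\Lambda^{1/30}$ and $\kappa=O(1/\log\Lambda)$, we get

$$\rho=O(1/\log\Lambda)+O(\Lambda^{1/30-1/15})=O(1/\log\Lambda).$$

**Step 3: withholding data when $W$ is known.** Write $Y\simeq Y'$ when $\mathbb E\|Y-Y'\|^2=o(s)$. Split $\theta=\theta^L+\theta^S$ according to the images of the large groups and of the other groups. Given $W$, these two parts of $(\theta,\mathbf z)$ are independent, so we can treat them separately.

For the large part, apply Lemma 5 to the rounded means within each large group. The law of this part is then within divergence

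$$2s\delta^4+J\sum_{s_j>k}\log(e\sqrt{s_j})\le2s\delta^4+\frac{sJ\log(e\sqrt k)}k=o(s)$$

of a law with independent coordinates. Lemma 6 with blocks of size one shows that, whenever $u\to1$,

$$\mathbb E[\theta^L\mid\mathbf z,W]\simeq\mathbb E[\theta^L\mid\mathbf z_{O(u)},W]. \tag{10}$$

For the other part, apply Lemma 5 to the rounded types of the groups of each size. There are at most $(k+1)^J=m^{o(1)}$ such types. The law of this part is then within divergence $2s\delta^4+d\,m^{o(1)}=o(s/k)$ of a law $Q$ with independent groups. Under $Q$, each group has at most $k$ false nulls, and its law depends on its size but not on $W$.

Define $f_u$ by applying the groupwise $Q$-posterior mean to *every* group, using zero for sizes that occur only among large groups. Then $f_u$ does not involve $W$. Its squared norm on the large groups is at most $kN_k=o(s)$, by (9). Since $k(1-\tau_0)=2k/K\to0$, Lemma 6 gives, uniformly in $u$,

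$$\mathbb E[\theta^S\mid\mathbf z_{O(u)},W]\simeq f_u,\qquad \mathbb E[\theta^S\mid\mathbf z,W]\simeq f_{\tau_0}. \tag{11}$$

**Step 4: removing $W$.** Use Lemmas 1 and 2 with the prior $\Pi(\cdot\mid W)$ and the working model $P_\Pi$, and average over $W$. The average divergence is the mutual information between $W$ and $\mathbf z$. It is at most $N_k\log m\le s\Lambda^{-0.1}$.

For large $m$, there is therefore some $u\in[1-\Lambda^{-0.01},\tau_0]$ at which the average of $\mathcal K(u)$ is at most $2s\Lambda^{-0.09}$. Since $B=\Lambda^{1/60}$, the bound in Lemma 2 is $o(s)$ at this $u$.

For $i\in O(u)$, that lemma approximates $\mathbb E[\theta_i\mid\mathbf z_{O(u)},W]$ by $1-\hat\ell_i(z_i)$, which does not involve $W$. The coordinates outside $O(u)$ have expected squared norm at most $(1-u)s=o(s)$. Thus $\mathbb E[\theta\mid\mathbf z_{O(u)},W]\simeq\Gamma$ for some function $\Gamma$ of $(U,\mathbf z_{O(u)})$.

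Combining this with (10) and (11),

$$\mathbb E[\theta\mid\mathbf z,W]\simeq\Gamma-f_u+f_{\tau_0}.$$

The right side is a function of $(U,\mathbf z_{O(\tau_0)})$. Among all such functions, $\mathbb E[\theta\mid\mathcal F_0]$ is the closest to $\mathbb E[\theta\mid\mathbf z,W]$ in mean square. Hence $\Delta\to0$. ∎
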